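# Depth Replaces Orthogonality: The Capacity of Adapter Summation for Multi-Concept Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular personalization stores one low-rank adapter (LoRA) per concept and composes concepts by adding their adapters. Orthogonality constraints control the resulting interference, but admit at most $\lfloor m/r\rfloor$ concepts of rank $r$ in dimension $m$. We determine what summation can achieve when adapters act on $L$ consecutive linear layers. If every set of at most $k$ concepts must compose exactly, the capacity is $\lfloor m/r\rfloor$ for $L<k$, whatever the training method. For $L\ge k$ it is $m^{L-k+O(1)}$, with the exponent determined to within an additive 5. For arbitrary concept inputs whose Gram matrix is within $\delta$ of the identity, the optimal worst-case interference is exactly $1/\mathcal T_L(1/\delta)$, where $\mathcal T_L$ is the Chebyshev polynomial. Independently built rank-$r$ adapters attain this value for libraries of any size. No sequential learner improves on it, even with all past data and on short streams where joint training has zero interference.

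## 1 Introduction

Low-rank adaptation (Hu et al., 2022) lets a user teach a generative model a new object or style by storing a small weight update. A single image uses only a few such updates, but the library they come from keeps growing. Adapter pools whose total rank exceeds the layer width already occur (Sathiyalogeswaran et al., 2026).

Existing methods handle interference in two ways. *Fusion* methods, such as Mix-of-Show (Gu et al., 2023) and RegMean (Jin et al., 2023), solve a new regression problem for each requested subset. *Orthogonal* methods give each concept its own input subspace and then add the adapters. Orthogonal Adaptation (Po et al., 2024) and InfLoRA (Liang and Li, 2024) freeze these subspaces. SeqLoRA (Parsa et al., 2026) learns them one after another and bounds forgetting by the activation energy they miss. Its authors list the ceiling of $\lfloor m/r\rfloor$ concepts as their first limitation.

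The orthogonal approach treats each layer as one more source of crosstalk. Tangent-space task arithmetic (Ortiz-Jimenez et al., 2023) removes the interaction between adapters in different layers altogether. A single linear readout can hold exponentially many sparsely active features, but with nonzero error (Garg et al., 2026). This leaves open whether $\lfloor m/r\rfloor$ is a limit of summation itself, and how close summation can come to fusion. We answer both questions for deep linear maps, where products of adapters from different layers can cancel crosstalk.

**Contributions.**

- **Method.** We give two closed-form families of adapters (§3). Each concept is built without knowledge of the others.
- **Capacity.** Exact composition has a threshold in depth. The orthogonal ceiling is optimal for $L<k$, and the capacity is $m^{L-k+O(1)}$ from then on (Theorem 1).
- **Interference.** We find the exact minimax interference at every depth (Theorem 2) and show that sequential learning does not lower it (Theorem 3). The construction also gives a bound for nonlinear networks that needs no orthogonality (Corollary 1).

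## 2 Problem Formulation

### 2.1 Concepts

The pretrained map is $W\in\mathbb R^{n\times m}$ with $n\le m$. Concept $j\in[T]$ has a *key* $X_j\in\mathbb R^{m\times r}$, whose columns are its inputs to this map, and a *target* $Y_j\in\mathbb R^{n\times r}$. Its *residual* is $\Delta_j=Y_j-WX_j$. For $S\subseteq[T]$, the matrices $X_S,Y_S,\Delta_S$ are the column-wise concatenations over $S$.

### 2.2 Multi-Layer Aggregation and the Interference Problem

Let $W=W^{(L)}\cdots W^{(1)}$ have hidden width $3m$. For $L\ge2$ we assume that the first factor is injective and the middle factors are invertible. Any single layer can be put in this form by inserting identity layers. Concept $j$ owns an adapter $D_j^{(\ell)}$ in each layer, and the subset $S$ is composed by summation:

$$F(S)=\Big(W^{(L)}+\sum_{j\in S}D_j^{(L)}\Big)\cdots\Big(W^{(1)}+\sum_{j\in S}D_j^{(1)}\Big).\tag{1}$$

**Definition 1 (Capacity).** $\mathrm{Cap}(m,r,k,L)$ is the largest $T$ for which there are keys $X_1,\dots,X_T$ with the following property. For all targets there are adapters with $F(S)X_S=Y_S$ whenever $|S|\le k$.

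Here the keys may be chosen, as concept token embeddings can be. The next definition covers keys that are given.

**Definition 2 (Interference).** Fix $\delta\in(0,1)$. A subset $S$ is *admissible* if $\|X_S^\top X_S-I\|_2\le\delta$. The *interference* of a family of adapters is the least $\varepsilon\in[0,\infty]$ such that

$$\|F(S)X_S-Y_S\|_F\le\varepsilon\|\Delta_S\|_F\qquad\text{for every admissible }S.$$

Least-squares fusion has zero error on each admissible subset. Interference therefore measures the cost of replacing fusion by summation.

### 2.3 Desiderata

Adapters are *joint* if they may depend on the whole library. They are *sequential* if those of concept $j$ are a function of concepts $1,\dots,j$. They are *independent* if they are a function of $(j,X_j,Y_j)$ alone. We seek independent constructions, together with impossibility results for the stronger kinds.

**Example 1 (Warm-up: why depth matters).** Take $L=k=2$, $r=1$ and $m=2q$. Let the hidden layer hold a copy of the input $x$ and an unused block $z$. Index concepts by pairs $v=(a_v,b_v)\in[q]^2$, with keys $x_v=(e_{a_v},e_{b_v})$.

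In layer 1, concept $v$ adds coordinate $b_v$ of the second half of $x$ to coordinate $a_v$ of $z$. In layer 2, concept $u$ adds $\Delta_u(x_u^\top x-z_{a_u})$ to the output. Let $G_1$ and $G_2$ be the $S\times S$ indicator matrices of $a_u=a_v$ and of $b_u=b_v$. Then

$$F(S)X_S-Y_S=\Delta_S(G_1+G_2-G_1G_2-I)=-\Delta_S(I-G_1)(I-G_2).$$

Two distinct concepts differ in some coordinate, so one factor vanishes when $|S|\le2$. Tensoring with $I_r$ gives $\lfloor m/2r\rfloor^2$ concepts with rank-$r$ adapters. For $m=768$ and $r=4$, this is 9216 concepts that compose exactly in pairs, against 192 under orthogonality.

## 3 Proposed Method

### 3.1 Scratch Space

Both constructions use hidden directions that the pretrained network ignores.

**Lemma 1.** Let $E_j^{(\ell)},C_j^{(\ell)}$ be any matrices, of size $m\times m$ for $\ell<L$ and $n\times m$ for $\ell=L$. There are adapters $D_j^{(\ell)}$, each determined by $[E_j^{(\ell)},C_j^{(\ell)}]$ and of no larger rank, for which

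$$z_0=0,\qquad z_\ell=z_{\ell-1}+\sum_{j\in S}\big(E_j^{(\ell)}x+C_j^{(\ell)}z_{\ell-1}\big)\quad(\ell<L),$$

$$F(S)x=Wx+\sum_{j\in S}\big(E_j^{(L)}x+C_j^{(L)}z_{L-1}\big).$$

*Proof.* See Appendix A.

### 3.2 Coded Adapters

Name the concepts by bit strings. For exact composition, the last adapter of concept $u$ must test whether the input came from $u$. The names are too long to be held in one-hot form, and the earlier layers see only sums over $S$. The following identity performs the test under both restrictions. We write $[\cdot]$ for an indicator and $M[S]=\sum_{v\in S}M(v)$.

**Lemma 2 (Equality expansion).** Let $d,h\ge1$, $k\ge2$, $N=dh$ and $q=2^h$. There are at most $K=((8N+1)(2k+1))^k$ *chains* $\gamma$ with the following property. Each consists of a function $\chi_\gamma:\{0,1\}^N\to\{0,1\}$ and $p_\gamma\le d+k$ matrix-valued functions $M_{\gamma,\ell}$ on $\{0,1\}^N$, of dimensions at most $q$. For all $S\subseteq\{0,1\}^N$ with $|S|\le k$ and all $j,u\in S$,

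$$[j=u]=\sum_\gamma M_{\gamma,p_\gamma}(u)\,M_{\gamma,p_\gamma-1}[S]\cdots M_{\gamma,1}[S]\,\chi_\gamma(j).\tag{2}$$

The same holds with $p_\gamma\le d+2k-1$ and every $M_{\gamma,\ell}(v)$ of rank at most one.

*Proof.* See Appendix B.1.

Give concept $j$ the key $X_j=(\chi_\gamma(j))_\gamma\otimes I_r$, padded with zeros. For each chain, reserve disjoint scratch registers $1,\dots,p_\gamma-1$ of dimension $qr$. Its register 0 is block $\gamma$ of the input.

In layer $\ell<p_\gamma$, concept $v$ applies $M_{\gamma,\ell}(v)\otimes I_r$ to register $\ell-1$ and adds the result to register $\ell$. In layer $L$, it applies $\Delta_v(M_{\gamma,p_\gamma}(v)\otimes I_r)$ to register $p_\gamma-1$. This fits in Lemma 1 if all $p_\gamma\le L$ and $KLqr\le m$. By (2),

$$F(S)X_j=WX_j+\sum_{u\in S}\Delta_u[j=u]=Y_j\qquad(j\in S,\ |S|\le k).\tag{3}$$

### 3.3 Chebyshev Adapters

For given keys, let $\mathcal T_L$ be the Chebyshev polynomial of the first kind and set

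$$\varepsilon_L(\delta)=\frac1{\mathcal T_L(1/\delta)}=\frac{2\rho^L}{1+\rho^{2L}},\qquad \rho=\frac{\delta}{1+\sqrt{1-\delta^2}}.$$

The polynomial $e(t)=\varepsilon_L(\delta)\,\mathcal T_L((1-t)/\delta)$ has $e(0)=1$. Hence there are coefficients $\beta_\ell$, depending only on $L$ and $\delta$, with

$$p(t):=\frac{1-e(t)}t=\beta_0+t\sum_{\ell=1}^{L-1}\beta_\ell(1-t)^{L-1-\ell}.$$

In layer $\ell<L$, concept $j$ adds $X_jX_j^\top(\beta_\ell x-z_{\ell-1})$ to the scratch space. In layer $L$, it adds $\Delta_jX_j^\top(\beta_0x+z_{L-1})$ to the output. These adapters are independent and have rank at most $r$.

### 3.4 Theoretical Results

**Theorem 1 (Capacity of summation).** Fix $k\ge2$, $L$ and $r$. There are constants $c,C>0$, depending only on these, such that:

1. **Below the threshold.** If $L<k$, then $\mathrm{Cap}(m,r,k,L)=\lfloor m/r\rfloor$.
2. **From the threshold on.** If $L\ge k$ and $m$ is large, then
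$$\Big(\frac{cm}{\log^km}\Big)^{L-k}\le\mathrm{Cap}(m,r,k,L)\le C\,m^{L-k+5}.$$
The lower bound uses independent adapters, and the upper bound holds for joint adapters. Neither restricts the adapter rank.
3. **Low rank.** If $L\ge2k$ and $m$ is large, independent adapters of rank at most $C\log^km$ support $(cm/\log^km)^{L-2k+1}$ concepts.

*Proof.* See Appendix B.

Thus, up to a bounded error in the exponent, each extra layer multiplies the capacity by $m$ and each extra simultaneous concept divides it by $m$. We next turn to given keys.

**Theorem 2 (Exact interference law).**

1. On every library, of any size, the Chebyshev adapters have interference at most $\varepsilon_L(\delta)$.
2. For $r=1$ and $m\ge L+1$, there is a library of $2L+2$ concepts on which all joint adapters, of any rank, have interference at least $\varepsilon_L(\delta)$.

*Proof.* See Appendix C.

The first part runs the classical Chebyshev iteration through the summed weights. Gatmiry et al. (2024) run that iteration with linear attention for in-context regression, and prove a depth lower bound of matching order. The second part adapts the polynomial method (Beals et al., 2001), with parity encoded in a tridiagonal matrix as in Montanaro and Shao (2023). The extremal measure is the one behind the sharpness of conjugate gradient bounds (Greenbaum, 1979).

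**Remark 1 (Large libraries).** Let the keys have independent $\mathcal N(0,1/m)$ entries, with $kr\le m/100$. For $|S|=k$, the singular values of $X_S$ lie in $[0.8,1.2]$ except with probability $2e^{-m/200}$ (Davidson and Szarek, 2001). So for $T\le e^{m/(400k)}$, with probability at least $1-2e^{-m/400}$, all subsets of size at most $k$ are admissible for $\delta=1/2$. Each then composes with relative error at most $2(2+\sqrt3)^{-L}$.

When the keys are linearly independent, joint training achieves zero interference in a single layer by using the dual basis. One might hope that sequential training recovers part of this advantage. In the worst case it recovers none.

**Theorem 3 (Sequential learning).** Let $r=1$ and $m\ge4L+3$. For every sequential rule, with adapters of any rank:

1. For each $\eta>0$, some stream of $3L+2$ concepts with linearly independent keys forces interference at least $\varepsilon_L(\delta)-\eta$.
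2. Some stream of $L+1$ concepts, all of whose subsets are admissible, forces interference at least $(\delta/13)^L$.

*Proof.* See Appendix D.

**Remark 2 (Linearized models).** The impossibility proofs for Theorem 1(1) and Theorem 2(2) use only the degree of $F$ in the indicator of $S$. Linearizing (1) in the weights makes this degree one, which restores the limits $\lfloor m/r\rfloor$ and $\varepsilon_1(\delta)=\delta$. The whole gain from depth comes from products between adapters.

Finally, consider a nonlinear network with adapted matrices $W_\nu$ separated by Lipschitz maps. Suppose concept $j$ was trained alone, with weights $W_\nu+\Delta_{j,\nu}X_{j,\nu}^\top$, where $X_{j,\nu}$ has orthonormal columns. Every rank-$r$ LoRA has this form. On a given input, let $H_{j,\nu}$ be the activations entering $W_\nu$ in that model, and let $H^\perp_{j,\nu}=(I-X_{j,\nu}X_{j,\nu}^\top)H_{j,\nu}$.

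**Corollary 1 (Nonlinear networks).** Write each $W_\nu$ as $L$ linear layers and sum the Chebyshev adapters of a set $S\ni j$ that is admissible at every $\nu$. The output differs from that of concept $j$'s own model, in Frobenius norm, by at most

$$\sum_\nu\Gamma_\nu\|\Delta_{S,\nu}\|_2\Big(\varepsilon_L(\delta)\|H_{j,\nu}\|_F+\frac{2}{\sqrt{1-\delta}}\|H^\perp_{j,\nu}\|_F\Big),$$

where $\Gamma_\nu$ is the Lipschitz constant of the composed network downstream of $W_\nu$.

*Proof.* See Appendix C.3.

The second term is the residual-energy term of Parsa et al. (2026, Theorem 2), whose propagation argument we follow. Dropping orthogonality, and with it the ceiling on $T$, adds a term that decays geometrically in $L$.

## 4 Limitations and Discussion

*Capacity.* Theorem 1 uses designed keys and exact arithmetic, and its constants grow quickly with $k$ and $L$. The additive constant in the exponent remains open. So does the question of whether low-rank adapters must lose $2k$ rather than $k$ in the exponent.

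*Compute.* The constructions need $L$ consecutive linear layers with spare width. These cost inference time unless they are multiplied out for the chosen subset. We claim no speedup over closed-form fusion.

*Theory and scope.* The impossibility results concern maps that are linear in the input. We do not analyze gradient training, and we report no experiments.

## 5 Conclusion

For exact composition of $k$ concepts, the orthogonal ceiling $\lfloor m/r\rfloor$ is optimal at every depth below $k$. At greater depths the capacity is $m^{L-k+O(1)}$. For given keys, the worst-case cost of using summation in place of fusion is exactly $1/\mathcal T_L(1/\delta)$, and independently built adapters attain it.

## A Mathematical Preliminaries

**Degree.** For a function $H$ on subsets, let $\partial_VH=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}H(V')$, so that $H(S)=\sum_{V\subseteq S}\partial_VH$. If $H$ is a polynomial of degree at most $s$ in the indicators $[j\in S]$, then $\partial_VH=0$ for $|V|>s$. Each factor in (1) is affine in these indicators, so $F$ has degree at most $L$.

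**Semialgebraic sets.** A set defined by polynomial equations and real quantifiers is semialgebraic. A semialgebraic map cannot increase dimension, and the dimension of a finite union is the largest dimension of its members (Bochnak et al., 1998, §§2.2 and 2.8).

**Proof of Lemma 1.** The case $L=1$ is immediate. For $L\ge2$, change bases in the hidden layers so that the middle factors are identities. This preserves ranks. The kernel of $W^{(L)}$ has dimension at least $2m$, and the image of $W^{(1)}$ has dimension $m$. So the kernel contains an $m$-dimensional subspace $Z$ meeting that image only in 0.

In coordinates on $\operatorname{im}W^{(1)}\oplus Z$, the first layer is $x\mapsto(x,0)$ and the last is $(x,z)\mapsto Wx$. Let adapter $j$ in layer $\ell$ compute $E_j^{(\ell)}x+C_j^{(\ell)}z$, with $z=0$ in layer 1. It writes the result into $Z$, or to the output if $\ell=L$. Extend it by zero on a fixed complement. ∎

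## B Proof of Theorem 1

Appendix B.1 proves Lemma 2. Appendix B.2 derives the lower bounds and the case $L<k$. Appendix B.3 proves the general upper bound.

### B.1 The Equality Expansion

We compare two members of $S$ in place of $j$ and $u$, and correct the result whenever one of them differs from the string it represents. Each correction splits $S$ further, so there are fewer than $k$ of them. The idea is a discrete relative of Newton and Kergin interpolation (Kergin, 1980).

Divide the $N$ positions into $d$ consecutive blocks of length $h$. Fix $S$ and $j,u\in S$.

**Step 1: expansion.** Process the factors of $[j=u]=\prod_i[j_i=u_i]$ from left to right. Maintain a set $P$ of *marked* positions, initially empty, and two *proxies* $a,b\in S$ with $a_P=j_P$ and $b_P=u_P$.

To *draw* $a$ means to insert the identity $1=|A|^{-1}\sum_{a\in A}1$ with a new summation variable, where $A=\{v\in S:v_P=j_P\}$. This set contains $j$. Drawing $b$ is defined in the same way using $u$. Initially set $b=u$ and draw $a$. At position $i$, substitute

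$$[j_i=u_i]=[a_i=b_i]+(-1)^{j_i+u_i}\big([a_i\ne j_i][b_i=u_i]+[a_i=j_i][b_i\ne u_i]\big).$$

This holds because flipping both bits preserves equality and flipping one reverses it.

Follow the three terms separately. In the second and third, say that $a$ or $b$, respectively, *erred*. Add $i$ to $P$ and redraw the proxy that erred. The other proxy still satisfies its invariant. In addition, at the end of every block but the last, redraw $b$ if the block is odd-numbered and $a$ if it is even-numbered.

A *pattern* $\alpha$ records the final set $P$, the strings $\pi=j_P$ and $\pi'=u_P$, and which proxy erred at each mark. Let $t=|P|$. The number of proxies drawn is $1+(d-1)+t=d+t$. The expansion reads

$$[j=u]=\sum_\alpha[j_P=\pi]\;w_\alpha(S)\;Z_\alpha(u,S).\tag{4}$$

Here $w_\alpha(S)$ is the product of the signs and the factors $|A|^{-1}$, taken to be zero if some $A$ is empty. The quantity $Z_\alpha(u,S)$ is $[u_P=\pi']$ times the number of assignments of the drawn proxies to elements of $S$ that satisfy all constraints. Given $\alpha$, neither depends on $j$.

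**Step 2: $Z_\alpha$ is a product of $d+t+1$ matrices.** Each proxy has some bits at marked positions prescribed by $\alpha$. The only other constraints say that the two proxies in service at an unmarked position agree there. Summing over their common bits $y\in\{0,1\}^{[N]\setminus P}$ gives

$$Z_\alpha(u,S)=\sum_y f_0(u,y)\prod_{c=1}^{d+t}\sum_{v\in S}f_c(v,y).$$

Here $f_c(v,y)$ indicates that $v$ has the bits prescribed for proxy $c$ and agrees with $y$ wherever $c$ serves. Proxy 0 is the initial $b=u$, and $f_0$ includes the factor $[u_P=\pi']$.

Exactly one proxy remains in service across each block boundary. Since the scheduled redraws alternate, no proxy crosses two boundaries. If $c$ crosses none, $f_c(v,\cdot)$ depends on one block of $y$ and defines a diagonal matrix. If $c$ crosses one, it defines a matrix indexed by the two adjacent blocks. All dimensions are at most $q$.

Multiply these matrices in block order, starting with proxy 0, which serves only in block 1. The sum over $y$ is this product placed between two all-ones vectors. Absorbing those vectors into the end factors gives

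$$Z_\alpha(u,S)=M_{d+t+1}(u)\,M_{d+t}[S]\cdots M_1[S].$$

**Step 3: $w_\alpha$ costs $k-t-1$ further factors.** Define the *cell* of a string $v$ to be the shortest prefix of $v_P$ that is a prefix of neither $\pi$ nor $\pi'$. If there is none, the cell is $v_P$ itself. There are at most $2t+2$ cells. Each set $A$ consists of the elements of $S$ whose restriction to $P$ begins with a given prefix of $\pi$ or $\pi'$. Hence $|A|$ is a sum of cell counts, and $w_\alpha(S)$ is a function of the cell counts of $S$.

Suppose $[j_P=\pi]Z_\alpha(u,S)\ne0$. The restriction to $P$ of the proxy that erred at the $s$-th mark begins with a known string. This is the length-$s$ prefix of $\pi$ or $\pi'$, as specified by $\alpha$, with its last bit flipped. That string is a cell unless $s$ is the first index at which $\pi$ and $\pi'$ differ. Different $s$ give strings of different lengths. The cells $\pi$ and $\pi'$ are also occupied, by $j$ and $u$.

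So $\alpha$ specifies $t+1$ distinct occupied cells, counted as $t+1$ if $\pi=\pi'$ and as $(t-1)+2$ otherwise. In particular $t\le k-1$. We discard all other patterns, leaving at most $(8N+1)^k$.

Subtract 1 from the count of each specified cell. The resulting vector $\nu$ has nonnegative integer entries with sum at most $k-t-1$. Every function on such vectors is a polynomial of degree at most $k-t-1$, since the functions $\prod_i\binom{\nu_i}{\mu_i}$ with $\sum_i\mu_i\le k-t-1$ form a triangular basis. We may therefore replace $w_\alpha$ in (4) by a polynomial of this degree in the cell counts. There are at most $2k$ counts, so it has at most $(2k+1)^k$ monomials.

Each cell count is a $1\times1$ matrix of the form $M[S]$. Each pair of a pattern and a monomial thus gives a chain with $\chi_\gamma(j)=[j_P=\pi]$, once the coefficient is absorbed into one factor. Its length is at most

$$(d+t+1)+(k-t-1)=d+k.$$

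**Step 4: rank one.** Modify Step 1 by redrawing both proxies at each mark. There are now $d+2t$ draws, and Step 3 is unchanged. The count $Z_\alpha$ factors over the $t+1$ segments between marks.

Within a segment, the proxies form a path in which consecutive proxies are compared on part of one block. Proxy 0 is an end of the first path. The matrix of a proxy at $v$ is therefore a scalar times $e_{v_I}e_{v_{I'}}^\top$, where $I$ and $I'$ are the positions compared with its two neighbors. At an end of a path, one of these sets is empty. These matrices have rank at most one, and the chain length is at most $(d+2t+1)+(k-t-1)\le d+2k-1$. ∎

### B.2 The Lower Bounds and the Case $L<k$

Take $d=L-k$ for part 2, where the case $d=0$ is trivial. Take $d=L-2k+1$ for part 3. If $q\le m$, then $N\le L\log_2m$ and $K=O(\log^km)$. So for large $m$ there is a power of two $q\ge cm/\log^km$ with $KLqr\le m$. Equation (3) gives $2^N=q^d$ concepts. In the rank-one version, every adapter has rank at most $Kr$.

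For part 1, choose $\lfloor m/r\rfloor$ mutually orthogonal keys with orthonormal columns. The last-layer adapters $\Delta_jX_j^\top$ compose exactly.

Conversely, suppose that $L<k$ and that all subsets of size at most $k$ compose exactly. Fix $j$. The function $H(V)=F(V\cup\{j\})X_j-Y_j$ on subsets of $[T]\setminus\{j\}$ has degree at most $L$ and vanishes for $|V|\le L$. Every $\partial_VH$ is then zero, so $H\equiv0$. Hence $F([T])X_{[T]}=Y_{[T]}$. This is solvable for all targets only if $X_{[T]}$ has full column rank, which requires $Tr\le m$. ∎

### B.3 The Upper Bound for $L\ge k$

Fix keys as in Definition 1. Keep only the first column $x_j$ of each key and the first output coordinate. Collect the adapters of concept $j$ in a vector $\theta_j\in\mathbb R^Q$, where $Q\le9Lm^2$, and write $\theta_S=\sum_{j\in S}\theta_j$. The first row of the network is a polynomial $f(\theta)$ of degree at most $L$. For every $y\in\mathbb R^T$ there are adapters with

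$$f(\theta_S)x_j=y_j\qquad(j\in S,\ |S|\le k).\tag{5}$$

**Step 1: removing $k-2$ degrees.** Fix $U\subseteq[T]$ such that $(x_u)_{u\in U}$ is a basis of $\mathcal X=\operatorname{span}\{x_j\}$. For $V\subseteq U$ put

$$c_V(\vartheta)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}f(\vartheta+\theta_{V'}),\qquad g(\vartheta)=\sum_{|V|\le k-2}c_V(\vartheta).$$

As an iterated finite difference, $c_V$ has degree at most $L-|V|$ in $\vartheta$.

Take $\vartheta=\theta_i+\theta_j$ with distinct $i,j\notin U$. By (5), $c_V(\vartheta)x_i=[V=\emptyset]\,y_i$ for $|V|\le k-2$. Thus $g(\vartheta)x_i=y_i$, and likewise $g(\vartheta)x_j=y_j$.

For $u\in U$ and $V\subseteq U\setminus\{u\}$ with $|V|\le k-3$, equation (5) also gives

$$\big(c_V(\vartheta)+c_{V\cup\{u\}}(\vartheta)\big)x_u=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}f(\vartheta+\theta_u+\theta_{V'})x_u=[V=\emptyset]\,y_u.$$

Pairing the terms of $g$ in this way yields

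$$g(\vartheta)x_u=[k\ge3]\,y_u+\sum_{V\subseteq U\setminus\{u\},\ |V|=k-2}c_V(\vartheta)x_u.\tag{6}$$

For arbitrary $\vartheta$, define a linear functional $\tilde g(\vartheta)$ on $\mathcal X$ by letting $\tilde g(\vartheta)x_u$ be the right side of (6). It has degree at most $s=L-k+2$ in $\vartheta$. Its coefficients are polynomials in $(\theta_u,y_u)_{u\in U}$. At the points $\theta_i+\theta_j$ above, it agrees with $g$ on $\mathcal X$.

For triples $\tau=(\theta,x,y)$ and $\tau'=(\theta',x',y')$ in $\mathbb R^Q\times\mathcal X\times\mathbb R$, define

$$\mathcal K(\tau,\tau')=\tilde g(\theta+\theta')(x-x')-(y-y').$$

With $\tau_j=(\theta_j,x_j,y_j)$, we have $\mathcal K(\tau_i,\tau_j)=0$ for all $i,j\notin U$. For $i=j$ this is trivial.

**Step 2: $\mathcal K$ has low rank.** We use the degree-splitting argument of Croot, Lev and Pach (2017). Every monomial of $\tilde g(\theta+\theta')$ has degree at most $s/2$ in $\theta$ or in $\theta'$. Grouping by that part writes each coordinate of $\tilde g(\theta+\theta')$ as a sum of at most $2(Q+1)^{s/2}$ products of a function of $\theta$ and a function of $\theta'$. Hence $\mathcal K(\tau,\tau')=\langle\phi(\tau),\psi(\tau')\rangle$ with values in $\mathbb R^R$, where

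$$R\le R_0:=4m(Q+1)^{s/2}+2=O(m^{s+1}).$$

**Step 3: few concepts determine all targets.** This counting step is in the spirit of lower bounds for span programs (Karchmer and Wigderson, 1993). Choose $I\subseteq[T]\setminus U$ with $|I|\le R_0$ such that $\{\phi(\tau_i)\}_{i\in I}$ spans $\{\phi(\tau_j)\}_{j\notin U}$.

For $j\notin U$, we claim that $y_j$ is the unique $y'$ satisfying

$$\exists\,\theta'\ \ \forall i\in I:\quad\mathcal K\big(\tau_i,(\theta',x_j,y')\big)=0.$$

The value $y_j$ satisfies it with $\theta'=\theta_j$. Conversely, if $y'$ satisfies it, then $\psi(\theta',x_j,y')$ is orthogonal to $\phi(\tau_j)$ as well. This gives $0=\mathcal K(\tau_j,(\theta',x_j,y'))=y'-y_j$.

So $y$ is the image of $(\theta_i,y_i)_{i\in I\cup U}$ under a partially defined semialgebraic map. This map depends only on $I$, $U$, the keys and the pretrained weights. As $y$ was arbitrary, the images for the finitely many choices of $I$ cover $\mathbb R^T$. Comparing dimensions,

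$$T\le(R_0+m)(Q+1)=O(m^{s+3})=O(m^{L-k+5}).\qquad∎$$

## C Proof of Theorem 2 and Corollary 1

### C.1 The Upper Bound

Let $\Sigma=X_SX_S^\top$ and $G=X_S^\top X_S$. The scratch recursion of §3.3 is $z_\ell=(I-\Sigma)z_{\ell-1}+\beta_\ell\Sigma x$. Unrolling it gives $\beta_0x+z_{L-1}=p(\Sigma)x$. Since $X_S^\top p(\Sigma)=p(G)X_S^\top$,

$$F(S)=W+\Delta_S\,p(G)X_S^\top,\qquad F(S)X_S-Y_S=-\Delta_S\,e(G).\tag{7}$$

For admissible $S$, the spectrum of $G$ lies in $[1-\delta,1+\delta]$, where $|e|\le\varepsilon_L(\delta)$. ∎

### C.2 The Lower Bound

**The extremal measure.** Write $\varepsilon_L=\varepsilon_L(\delta)$ and $t_i=1-\delta\cos(\pi i/L)$ for $0\le i\le L$. Let $\lambda_i$ be the value at 0 of the $i$-th Lagrange basis polynomial for these nodes. Since $0<t_0<\dots<t_L$, the sign of $\lambda_i$ is $(-1)^i$. Also $e(t_i)=(-1)^i\varepsilon_L$, so $1=e(0)=\varepsilon_L\sum_i|\lambda_i|$.

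Thus $\omega_i=\varepsilon_L|\lambda_i|$ is a positive probability vector. Every polynomial $g$ of degree at most $L$ with $g(0)=1$ satisfies

$$\varepsilon_L=\varepsilon_L\sum_i\lambda_ig(t_i)\le\sum_i\omega_i|g(t_i)|\le\Big(\sum_i\omega_ig(t_i)^2\Big)^{1/2}.\tag{8}$$

Let $J$ be the $(L+1)\times(L+1)$ matrix of multiplication by $t$ in the orthonormal polynomials of this measure. It is tridiagonal with eigenvalues $t_i$, and the right side of (8) equals $\|g(J)e_1\|$. Moreover,

$$\operatorname{span}(e_1,\dots,e_L)=\{\tilde p(J)e_1:\deg\tilde p<L\}.$$

Write $J=R^\top R$ with $R$ invertible and upper bidiagonal, and put $a_i=R_{ii}$ and $b_i=R_{i-1,i}$.

**The library.** All residuals lie in the first output coordinate. Concept $(1,\pm)$ has key $a_1e_1$ and residual $\pm1$. For $2\le i\le L+1$, concept $(i,\pm)$ has key $a_ie_i\pm b_ie_{i-1}$ and residual 0.

For $\sigma\in\{\pm1\}^{L+1}$, let $S_\sigma=\{(i,\sigma_i)\}_i$ and $\Lambda_\sigma=\operatorname{diag}(\sigma_1,\sigma_1\sigma_2,\dots,\sigma_1\cdots\sigma_{L+1})$. In the first $L+1$ coordinates,

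$$X_{S_\sigma}=\Lambda_\sigma R\Lambda_\sigma,\qquad\Delta_{S_\sigma}=e_1^\top\Lambda_\sigma.$$

The Gram matrix is $\Lambda_\sigma J\Lambda_\sigma$, so $S_\sigma$ is admissible. Also $\|\Delta_{S_\sigma}\|_F=1$.

**Averaging.** Given any adapters, let $f_\sigma$ be the first row of $F(S_\sigma)-W$, restricted to these coordinates. The error on $S_\sigma$ is at least $\|f_\sigma\Lambda_\sigma R-e_1^\top\|$. By convexity, some $\sigma$ has error at least $\|\varphi R-e_1^\top\|$, where $\varphi=\mathbb E[f_\sigma\Lambda_\sigma]$ for uniform $\sigma$.

Each layer is affine in $\sigma$, so $f_\sigma$ has degree at most $L$. It is therefore uncorrelated with $\sigma_1\cdots\sigma_{L+1}$, and the last coordinate of $\varphi$ is zero. Since $R$ maps $\operatorname{span}(e_1,\dots,e_L)$ onto itself, $\varphi^\top=R\,\tilde p(J)e_1$ for some $\tilde p$ of degree below $L$. Applying (8) to $g(t)=1-t\tilde p(t)$ gives

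$$\|\varphi R-e_1^\top\|=\|(I-J\tilde p(J))e_1\|\ge\varepsilon_L.\qquad∎$$

### C.3 Proof of Corollary 1

Switch from concept $j$'s own model to the composed model one adapted matrix at a time, from last to first. Switch $\nu$ changes the output by at most $\Gamma_\nu\|(F(S)-W-\Delta_jX_j^\top)H_j\|_F$, where we omit the index $\nu$.

Split $H_j=X_jX_j^\top H_j+H_j^\perp$. The first part contributes $(F(S)X_j-Y_j)X_j^\top H_j$. By (7), its norm is at most $\varepsilon_L(\delta)\|\Delta_S\|_2\|H_j\|_F$. The second part contributes $\Delta_Sp(G)X_S^\top H_j^\perp$, and

$$\|p(G)X_S^\top\|_2\le\max_{|t-1|\le\delta}\frac{|1-e(t)|}{\sqrt t}\le\frac2{\sqrt{1-\delta}}.$$

Summing over $\nu$ completes the proof. ∎

## D Proof of Theorem 3

Let $f(S)$ be the first row of $F(S)-W$. We first show that a fixed fraction of any earlier weight change can be made to leak into later concepts.

**Lemma 3 (Probing).** Suppose the keys seen so far lie in a subspace $\mathcal V$ of codimension at least $L$. Let $S$ be a set of past concepts and let $b\in(0,1]$. One can append $L$ concepts with zero residuals and keys $x_i=v_i+n_i$ such that:

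- the $v_i$ are orthonormal in $\mathcal V^\perp$, each $n_i$ lies in $\mathcal V+\operatorname{span}(v_1,\dots,v_{i-1})$, and $\|[n_1,\dots,n_L]\|_2\le b$;
- the maximum $E$ of $|f(S\cup U)x_i|$ and $|f(U)x_i|$, over sets $U$ of new concepts and $i\in U$, satisfies $E\ge(b/4)^L\,\|f(S)|_{\mathcal V}\|$.

*Proof.* Put $H(U)=f(S\cup U)-f(U)$ and $c_i=\partial_{\{1,\dots,i\}}H$. Every term in the expansion of $H$ spends at least one layer on an adapter from $S$. So $H$ has degree at most $L-1$ in $U$, and $c_L=0$. Also $c_0=f(S)$. Because the rule is sequential, $c_{i-1}$ is determined before $x_i$ is chosen.

Let $B_0$ be the orthogonal projector onto $\mathcal V$. Define recursively

$$\zeta_i=(c_iB_ic_i^\top)^{1/2},\qquad n_i=\frac b{\sqrt2}\,\frac{B_{i-1}c_{i-1}^\top}{\zeta_{i-1}},\qquad B_i=B_{i-1}-\frac{n_in_i^\top}{b^2}+v_iv_i^\top,$$

with $n_i=0$ if $\zeta_{i-1}=0$. Choose the sign of $v_i$ so that $c_{i-1}v_i\ge0$. Then $c_{i-1}x_i\ge b\zeta_{i-1}/\sqrt2$.

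By Cauchy–Schwarz, $n_in_i^\top/b^2\preceq B_{i-1}/2$. It follows inductively that

$$B_i\succeq n_in_i^\top+v_iv_i^\top\succeq\tfrac12x_ix_i^\top.$$

In particular $B_L\succeq0$, which gives $\sum_in_in_i^\top\preceq b^2I$. This proves the first item.

The vector $c_i+c_{i-1}$ is a signed sum of $2^{i-1}$ values $H(U)$ with $i\in U$. Hence $|(c_i+c_{i-1})x_i|\le2^iE$, and

$$\zeta_i\ge\frac{|c_ix_i|}{\sqrt2}\ge\frac b2\zeta_{i-1}-\frac{2^iE}{\sqrt2}.$$

Iterating, and using $\sum_{s\ge0}(b/4)^s\le4/3<\sqrt2$, we obtain $0=\zeta_L\ge(b/2)^L\zeta_0-2^LE$. Since $\zeta_0=\|f(S)|_{\mathcal V}\|$, the second item follows. ∎

In both parts below, $\varepsilon$ is the interference on the constructed stream. We may assume it is finite.

**Part 1.** Fix $\delta'<\delta$ and take the library of Appendix C.2 for $\delta'$. Add to each of its $2L+2$ keys $\mu$ times its own new coordinate vector, and present these concepts to the rule. Let $\mathcal V$ be the span of the $3L+3$ coordinates used, and let $\zeta=\max_\sigma\|f(S_\sigma)|_{\mathcal V}\|$. Apply Lemma 3 to a maximizing $S_\sigma$. Every key brings a new direction, so all $3L+2$ keys are linearly independent.

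The key matrix of any $S_\sigma$ together with the probes is within $\mu+b$, in operator norm, of a matrix with Gram matrix $\Lambda_\sigma J\Lambda_\sigma\oplus I$. So there is $b>0$, depending only on $\delta$ and $\delta'$, such that these sets and their subsets are admissible whenever $\mu\le b$. Their residuals have norm at most 1, so Lemma 3 gives $\varepsilon\ge(b/4)^L\zeta$.

The averaging argument of Appendix C.2 applies to any adapters. It shows that some $f(S_\sigma)$ has error at least $\varepsilon_L(\delta')$ on the unperturbed keys. The perturbation changes this error by at most $\mu\zeta$, so $\varepsilon\ge\varepsilon_L(\delta')-\mu\zeta$. Eliminating $\zeta$,

$$\varepsilon\ge\frac{\varepsilon_L(\delta')}{1+\mu(4/b)^L}.$$

Choose $\delta'$ close to $\delta$, and then $\mu>0$ small.

**Part 2.** Begin with one concept that has a unit key and residual 1 in the first output coordinate. Let $S$ consist of this concept, and let $\mathcal V$ be the span of its key. Apply Lemma 3 with $b=\delta/3$.

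The full Gram matrix is within $2b+b^2\le\delta$ of the identity, so all subsets are admissible. We have $\|f(S)|_{\mathcal V}\|\ge1-\varepsilon$ and $E\le\varepsilon$. Therefore $\varepsilon\ge(\delta/12)^L(1-\varepsilon)$, which gives

$$\varepsilon\ge\frac{\delta^L}{12^L+1}\ge\Big(\frac\delta{13}\Big)^L.\qquad∎$$
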